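# On Optimal Step-sizes for ADMM and the Exact Complexity of Random Regularized Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study step-size selection for the alternating direction method of multipliers (ADMM) on large quadratic programs with an $\ell_1$ or other separable convex regularizer. The Hessian has random eigenvectors and a prescribed spectrum. We give explicit step-sizes for the symmetric form of ADMM, one for each minimization. We then prove that, as the dimension $n$ grows, no algorithm with the same number of rounds of linear solves has less than half the resulting squared error. The competing algorithm may be adaptive and nonlinear, and may solve $o(n)$ systems per round. We also determine the exact complexity of methods that only multiply by the Hessian. On Wishart problems they can be slower than ADMM by an arbitrarily large factor.

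## 1. INTRODUCTION

The speed of ADMM (Boyd et al. 2011) depends strongly on its step-size. Ghadimi et al. (2012) found the best value for $\ell_2$-regularized quadratic programs and for averaging on regular graphs, and compared the tuned method with the gradient method. They left the nonlinear $\ell_1$-regularized case open. Their experiments with a random Hessian suggested that the step-size should grow with the regularization weight.

Later work gives worst-case rules in terms of the extreme eigenvalues (Ghadimi et al. 2015, Nishihara et al. 2015, Giselsson & Boyd 2017). These rules do not depend on the regularization weight. Local analyses (Liang et al. 2017) depend on the unknown support, and Hayakawa (2020) tunes the step-size numerically from high-dimensional predictions. None of these results says how fast a typical instance can be solved, or whether ADMM attains that speed.

We answer both questions when the eigenvectors of the Hessian $Q$ are random. For the $\ell_1$ problem, let $\varepsilon$ be the fraction of nonzero entries of the solution, which can be computed beforehand from a scalar equation. The optimal step-sizes for the two minimizations are asymptotically given by

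$$\frac1n\operatorname{tr}Q(Q+\rho I)^{-1}=\varepsilon,\qquad \sigma=\frac{\varepsilon\rho}{1-\varepsilon}.$$

Our main result, Theorem 6, shows that this choice attains the best convergence factor among *all* algorithms based on solves with $Q+\rho I$ or other functions of $Q$. The lower bound is exact at every iteration.

The tuned iteration itself is known. It is vector, or orthogonal, approximate message passing (Ma & Ping 2017, Rangan et al. 2019) with its parameters frozen, and its relation to ADMM was noted by Fletcher et al. (2016). Gerbelot et al. (2020) and Li & Sur (2023) use this frozen form to study regression estimators, and our convergence factor corresponds to the stability condition of Takahashi & Kabashima (2022). Section 3 adapts the conditioning arguments of Bolthausen (2014), Rangan et al. (2019) and Takeuchi (2020).

The new contributions are the two converses, Theorems 6 and 10. The closest earlier optimality results (Celentano et al. 2020, Dudeja et al. 2024) concern the estimation of a planted signal by iterations of a restricted form. Lower bounds for unrestricted adaptive queries (Braverman et al. 2020) and exact average-case optimal methods (Pedregosa & Scieur 2020) are available for purely quadratic problems.

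Section 2 describes the method and the model. Section 3 derives the step-sizes, and Section 4 proves their optimality. Section 5 treats gradient methods. Section 6 works out examples, and Section 7 concludes.

## 2. THE ADMM METHOD

Let $g$ be a closed proper convex function on $\mathbb R$, and consider

$$\text{minimize}\quad \frac12x^\top Qx+q^\top x+\sum_{i=1}^n g(z_i)\qquad\text{subject to}\quad x-z=0,\tag{1}$$

with solution $x^\star$. We use the symmetric form of ADMM with step-sizes $\rho,\sigma>0$:

$$\begin{aligned}
x^{k+1}&=(Q+\rho I)^{-1}(\rho z^k-\mu^k-q),\\
\mu^{k+1/2}&=\mu^k+\rho(x^{k+1}-z^k),\\
z^{k+1}&=\operatorname{Prox}_{g/\sigma}(x^{k+1}+\mu^{k+1/2}/\sigma),\\
\mu^{k+1}&=\mu^{k+1/2}+\sigma(x^{k+1}-z^{k+1}).
\end{aligned}\tag{2}$$

For $\rho=\sigma$ this is the usual ADMM with relaxation parameter 2. Each iteration costs one linear solve and one proximal step.

Define

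$$\eta(h,q)=\operatorname{Prox}_{g/\sigma}\Big(\frac{h-q}{\sigma}\Big),\qquad p(h,q)=(\rho+\sigma)\eta(h,q)-h,\qquad \Phi(\lambda)=\frac{\sigma-\lambda}{\rho+\lambda}.$$

The functions $\eta$ and $p$ are Lipschitz and act on vectors coordinatewise. We suppress the argument $q$, and a prime denotes the derivative in $h$, so that $0\le\eta'\le1/\sigma$. In terms of $h^k=\sigma z^k+\mu^k+q$, the iteration reads

$$z^k=\eta(h^k),\qquad x^{k+1}=(Q+\rho I)^{-1}p(h^k),\qquad h^{k+1}=\Phi(Q)\,p(h^k).\tag{3}$$

We initialize it by choosing $h^0$ and setting $z^0=\eta(h^0)$ and $\mu^0=h^0-q-\sigma z^0$.

**Assumption 1.** As $n\to\infty$, the following hold.

- $Q=O\Lambda O^\top$, where $O$ is Haar distributed on the orthogonal group.
- $\Lambda$ is deterministic and diagonal, with entries in $[\ell,L]$, $\ell>0$. Their empirical law converges to a law $\nu$ that is not a point mass.
- $q$ is deterministic. Its empirical law converges to a law $\pi$, together with its second moment.
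- $g$ is not affine, its domain is not a single point, and $\pi\{q:-q\notin\partial g(0)\}>0$.

Random $\Lambda$ and $q$ that are independent of $O$ are covered by conditioning. For $g=\delta|\cdot|$, the last condition is $\pi\{|q|>\delta\}>0$.

A *$k$-round method* knows $\Lambda$, $q$ and $g$, and may use a random seed. In each round it chooses at most $B_n=o(n)$ vectors and receives their products with $O^\top$. It then chooses at most $B_n$ further vectors and receives their products with $O$. After $k$ rounds it outputs $\hat x$. All choices are arbitrary measurable functions of what it has seen.

Since $\psi(Q)=O\psi(\Lambda)O^\top$, one round can apply arbitrary functions of $Q$ to $B_n$ vectors. The definition therefore includes $k$ iterations of ADMM with any adaptive scalar step-sizes, relaxation, momentum or Anderson acceleration. It also includes all proximal gradient methods.

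For vectors in $\mathbb R^n$ we use the normalization

$$\langle u,v\rangle=u^\top v/n,\qquad \|u\|^2=\langle u,u\rangle.$$

Coefficient vectors have Euclidean norm $|\alpha|$, and $\Pi_K$ is the orthogonal projection onto $K$. We write $u\approx v$ if the difference tends to zero in probability. For scalars, $X\gtrsim Y$ means $(Y-X)_+\approx0$. The number of iterations is always fixed as $n\to\infty$.

## 3. STEP-SIZES FOR REGULARIZED QUADRATIC MINIMIZATION

For $\varepsilon\in(0,1)$, define $\rho$ and $\sigma$ by

$$\int\frac{\lambda}{\lambda+\rho}\,d\nu=\varepsilon,\qquad \sigma=\frac{\varepsilon\rho}{1-\varepsilon}.\tag{4}$$

Then $\int\Phi\,d\nu=0$. Put $\varphi=\int\Phi^2d\nu>0$. In scalar expectations, $H\sim N(0,\tau^2)$ and the suppressed argument $q\sim\pi$ are independent. We choose $\varepsilon$ and $\tau>0$ so that

$$\varepsilon=\sigma\,\mathbb E\eta'(H),\qquad \tau^2=\varphi\,\mathbb E p(H)^2.\tag{5}$$

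By Gaussian integration by parts, the first equation gives

$$\mathbb Ep'(H)=0,\qquad \mathbb E[Hp(H)]=0.\tag{6}$$

Finally, set $\chi=\mathbb Ep'(H)^2$ and $r=\sqrt{\varphi\chi}$.

**Lemma 2.** The equations (5) have a solution. Every solution satisfies

$$r\le\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}.$$

**Proof.** A centered variable with values in $[-a,b]$ has second moment at most $ab$. Applied to $p'\in[-1,\rho/\sigma]$, this gives $\chi\le\rho/\sigma$. Since $\Phi$ is centered, $\sigma\in[\ell,L]$, and for every $\varepsilon$,

$$\frac{\varphi\rho}{\sigma}\le\frac{(L-\sigma)(\sigma-\ell)}{\sigma}\cdot\frac{\rho}{(L+\rho)(\ell+\rho)}\le\frac{(\sqrt L-\sqrt\ell)^2}{(\sqrt L+\sqrt\ell)^2}.\tag{7}$$

This proves the bound.

Given (6), the second equation in (5) is equivalent to $\tau^2=\kappa\,\mathbb E\eta(H)^2$, where $\kappa=(\rho+\sigma)^2\varphi/(1+\varphi)$. With $w=(\rho+\lambda)^{-1}$,

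$$\sigma=\frac{\int\lambda w\,d\nu}{\int w\,d\nu},\qquad \kappa=\frac{\int(\sigma-\lambda)^2w^2d\nu}{\int w^2d\nu}.$$

Both extend to continuous positive functions of $\varepsilon\in[0,1]$. For $\varepsilon>0$, (7) gives $\kappa\varepsilon/\sigma^2=\varphi/((1+\varphi)\varepsilon)<1$. By compactness, $\kappa\varepsilon/\sigma^2\le\theta^2<1$ on $[0,1]$.

On $[0,1]\times[\tau_0,\tau_1]$, consider the map

$$(\varepsilon,\tau)\mapsto\Big(\sigma\mathbb E[H\eta(H)]/\tau^2,\ \sqrt{\kappa\,\mathbb E\eta(H)^2}\Big),$$

with its second component clipped to $[\tau_0,\tau_1]$. It has a fixed point by Brouwer's theorem.

By Assumption 1, $\mathbb E\eta(0)^2$ is bounded away from zero, so the lower clipping is inactive for small $\tau_0$. At a fixed point,

$$\mathbb E(\eta(H)-\eta(0))^2\le\mathbb E[H(\eta(H)-\eta(0))]/\sigma=\tau^2\varepsilon/\sigma^2.$$

The second component is thus at most $C+\theta\tau$, and the upper clipping is inactive for large $\tau_1$. Finally, $\varepsilon=0$ would make the domain of $g$ a point, and $\varepsilon=1$ would make $g$ affine. ■

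Fix any solution of (5). For $0\le a\le\tau^2$, let $M\sim N(0,\tau^2-a)$ and $Z\sim N(0,1)$ be independent of each other and of $q$. For $T\in\{p,\eta\}$, define

$$V_T(a)=\mathbb E\operatorname{Var}\big(T(M+\sqrt aZ)\mid M,q\big).$$

Equivalently, $2V_T(a)=\mathbb E(T(H)-T(\bar H))^2$, where $H,\bar H$ are jointly Gaussian, centered, of variance $\tau^2$, and $\mathbb E(H-\bar H)^2=2a$. We extend $V_T$ by a constant for $a>\tau^2$.

If $T_j(q)$ are the orthonormal Hermite coefficients of $T(\tau Z,q)$, then

$$V_T(a)=\sum_{j\ge1}\mathbb ET_j^2\,\big(1-(1-a/\tau^2)^j\big).$$

Hence $V_T$ is continuous, nondecreasing and concave, with $V_T(0)=0$ and $V_T'(0)=\mathbb ET'(H)^2$. Define

$$\Delta_0=\tau^2,\qquad \Delta_{k+1}=\varphi V_p(\Delta_k),\qquad e_k=V_\eta(\Delta_k).\tag{8}$$

**Theorem 3.** Run (2) with the step-sizes (4)–(5), starting from $h^0\sim N(0,\tau^2I)$ independent of $O$. Then

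$$\|z^k-x^\star\|^2\approx2e_k.$$

The mean of $z^k$ over $B$ independent starts has limiting squared error $(1+1/B)e_k$. Moreover, $e_{k+1}\le r^2e_k$, and $e_{k+1}/e_k\to r^2$ if $r>0$.

We first describe how to reveal $O$ one product at a time. Suppose that adaptively chosen products have determined $O$ on a subspace $\tilde K$ of dimension $o(n)$, and let $K=O\tilde K$. By invariance of Haar measure, the remainder of $O$ is conditionally a uniform isometry from $\tilde K^\perp$ to $K^\perp$.

Now perform finitely many steps of (3), writing $\Phi(Q)=O\Phi(\Lambda)O^\top$. For a product $Ow$, let $\tilde u_j$ be the normalized component of $w$ orthogonal to $\tilde K$ and to the earlier $\tilde u_i$. If this component vanishes, take any unit vector in that complement.

The image $u_j=O\tilde u_j$ is uniform among unit vectors orthogonal to $K$ and the earlier $u_i$. We generate it by projecting and normalizing a new standard Gaussian vector $G_j$, so that $u_j\approx G_j$. Let $J$ be the set of these indices. Products with $O^\top$ are treated symmetrically and give indices $j\in\tilde J$ with $\tilde u_j\approx\tilde G_j$.

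All these Gaussian vectors are independent of each other, of the starts, and of the initial observations. The products equal

$$Ow=\Pi_KOw+\sum_j\langle\tilde u_j,w\rangle u_j,\qquad O^\top v=\Pi_{\tilde K}O^\top v+\sum_j\langle u_j,v\rangle\tilde u_j,\tag{9}$$

where the sums run over all indices created so far.

**Lemma 4.** Consider finitely many runs of (3) with independent starts.

(a) For every iterate $h$, the empirical law of $(h_i,q_i)$ converges in probability to $N(0,\tau^2)\otimes\pi$.

(b) Let $h,\bar h$ be iterates from different runs or different times, and let $k$ be the smaller iteration index. Then $\|h-\bar h\|^2\approx2\Delta_k$ and $\|\eta(h)-\eta(\bar h)\|^2\approx2e_k$.

**Proof.** Take $K=\{0\}$. Write each start as $\tau G_j$, with an index outside $J\cup\tilde J$. By the law of large numbers, the joint empirical law of $q$ and the $G_j$ converges to $\pi\otimes N(0,I)$, with second moments. The same holds for $\Lambda$ and the $\tilde G_j$, with $\nu$ in place of $\pi$. The averages below therefore converge uniformly over bounded coefficient vectors, which may consequently be random.

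We show by induction that $h\approx\sum_j\alpha_jG_j$ with $|\alpha|\approx\tau$. This holds for the starts. If it holds for $h$, then (5) and (6) give

$$\langle u_j,p(h)\rangle\approx\alpha_j\mathbb E[Hp(H)]/\tau^2=0\quad(j\in J),\qquad \|p(h)\|^2\approx\tau^2/\varphi.$$

By (9), $y=O^\top p(h)$ satisfies $y\approx\sum_{j\in\tilde J}\beta_j\tilde G_j$ with $|\beta|^2\approx\tau^2/\varphi$. Thus

$$\langle\tilde u_j,\Phi(\Lambda)y\rangle\approx\beta_j\int\Phi\,d\nu=0\quad(j\in\tilde J),\qquad\|\Phi(\Lambda)y\|^2\approx\tau^2.$$

By (9) again, the next iterate satisfies $h^+\approx\sum_{j\in J}\alpha_j^+G_j$ with $|\alpha^+|\approx\tau$. This proves (a).

The last sum does not involve the starts. A start is therefore asymptotically orthogonal to every other iterate, and their squared distance tends to $2\Delta_0$. If $\|h-\bar h\|^2\approx2\Delta_k$, the Gaussian representations give $\|T(h)-T(\bar h)\|^2\approx2V_T(\Delta_k)$ and

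$$\|h^+-\bar h^+\|^2=\|\Phi(\Lambda)(y-\bar y)\|^2\approx\varphi\|p(h)-p(\bar h)\|^2\approx2\Delta_{k+1}.$$

This proves (b) by induction. ■

**Proof of Theorem 3.** Concavity gives $\Delta_{k+1}\le r^2\Delta_k$. Since $(\rho+\sigma)\eta=p+h$ and $\mathbb Ep'=0$,

$$e_k=\frac{\Delta_k+\Delta_{k+1}/\varphi}{(\rho+\sigma)^2}.$$

Hence $e_{k+1}\le r^2e_k$. If $r>0$, every $\Delta_k$ is positive and $\Delta_{k+1}/\Delta_k\to\varphi V_p'(0)=r^2$. The same limit follows for $e_{k+1}/e_k$.

The vector $Qz^s+q+\mu^s$ is a subgradient at $z^s$ of the $\ell$-strongly convex objective. By (3), it equals $(Q+\rho I)(z^s-x^{s+1})$, and $h^{s+1}-h^s=(\rho+\sigma)(x^{s+1}-z^s)$. Therefore

$$\|z^s-x^\star\|+\|x^{s+1}-x^\star\|\le C\|h^{s+1}-h^s\|\approx C\sqrt{2\Delta_s},\tag{10}$$

with $C$ independent of $n$ and $s$. For $s>k$, Lemma 4 gives $\|z^k-z^s\|^2\approx2e_k$. Letting $s$ grow proves $\|z^k-x^\star\|^2\approx2e_k$.

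Two independent runs also have limiting squared distance $2e_k$. Their errors thus have limiting inner product $e_k$, which gives the statement about means. ■

**Corollary 5.** Let $g=\delta|\cdot|$. Then $\varepsilon=\mathbb P(|H-q|>\delta)$, so (5) reduces to one equation in $\tau$. The fraction of nonzero entries of $x^\star$ tends to $\varepsilon$ in probability, and

$$r^2=\frac{1}{\varepsilon(1-\varepsilon)}\operatorname{Var}_\nu\Big(\frac{\lambda}{\lambda+\rho}\Big).$$

**Proof.** Here $\sigma\eta'$ is the indicator of $|h-q|>\delta$, so $\chi=(1-\varepsilon)/\varepsilon$. Also $\Phi=(\varepsilon-\lambda/(\lambda+\rho))/(1-\varepsilon)$, which gives the formula for $r$.

Put $h^\star=(\sigma I-Q)x^\star$, so that $x^\star=\eta(h^\star)$. Since $h^{s+1}=(\sigma I-Q)x^{s+1}$, Lemma 4(a) and (10) show that $(h^\star,q)$ has limiting law $N(0,\tau^2)\otimes\pi$. This law gives no mass to $|h-q|=\delta$, and the claim about the support follows. ■

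By (4), sparser solutions call for larger $\rho$. This agrees with the trend observed by Ghadimi et al. (2012) for the unrelaxed method.

## 4. OPTIMALITY AMONG ALL METHODS

We state the main result first and prove it after two lemmas.

**Theorem 6.** Under Assumption 1, the output of every $k$-round method satisfies

$$\|\hat x-x^\star\|^2\gtrsim e_k.$$

Together with Theorem 3, this shows that $e_k$ is exactly the infimum of the limiting squared errors of $k$-round methods.

The proof runs (3) *after* the competing method has made its queries. We show that the part of each iterate outside the explored subspace is still Gaussian. We then bound how much of that part one further round can reveal. The queries need not have limiting empirical laws, so we begin with a uniform estimate.

**Lemma 7.** Let $K,W\subset\mathbb R^n$ be subspaces of dimension $o(n)$, and let $G_1,\dots,G_d$ be independent standard Gaussian vectors, with $d$ fixed. Let $T(w)=(T_i(w_i))_i$, where the $T_i$ are uniformly Lipschitz and $\|T(0)\|$ is bounded. For $m\in K$ and $\alpha\in\mathbb R^d$, put $w=m+\sum_j\alpha_jG_j$. Then, uniformly over $\|m\|+|\alpha|\le R$,

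$$\begin{aligned}
&\text{(a)}\quad \frac1n\sum_iT_i(w_i)\approx\frac1n\sum_i\mathbb ET_i(m_i+|\alpha|Z),\\
&\text{(b)}\quad \Big|\frac1n\sum_i\mathbb E[ZT_i(m_i+|\alpha|Z)]\Big|\gtrsim|\langle G_j,T(w)\rangle|,\\
&\text{(c)}\quad \operatorname{dist}(T(w),W)^2\gtrsim\frac1n\sum_i\operatorname{Var}T_i(m_i+|\alpha|Z).
\end{aligned}$$

The expectations are over $Z$ only. In particular, $m$ and $\alpha$ may depend on the $G_j$.

**Proof.** Fix $(m,\alpha)$ and write $T(w)=\bar T+N$, where $\bar T$ is the mean. Then $\|\bar T\|$ is bounded, and the $N_i$ are independent, centered and uniformly sub-Gaussian. Let $v$ be a fixed unit vector. By the Hoeffding and Bernstein inequalities, each of

$$\|N\|^2,\quad\langle G_j,N\rangle,\quad\langle G_j,\bar T\rangle,\quad\langle N,\bar T\rangle,\quad\langle N,\mathbf 1\rangle,\quad\langle N,v\rangle$$

deviates from its mean by more than $t>0$ with probability at most $2e^{-c(t)n}$.

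On the event $\max_j\|G_j\|\le2$, these quantities and their means are uniformly Lipschitz in $(m,\alpha,v)$ on bounded sets. A net of fixed mesh for $(m,\alpha)$ and the unit vectors $v\in W$ has $e^{o(n)}$ points. A union bound therefore makes the convergence uniform.

Part (a) is $\langle N,\mathbf 1\rangle\approx0$. Part (b) follows from

$$\mathbb E[G_{ji}T_i(w_i)]=\frac{\alpha_j}{|\alpha|}\mathbb E[ZT_i(m_i+|\alpha|Z)],$$

where both sides are read as zero if $\alpha=0$. For (c), take $v=\Pi_WT(w)$, which has bounded norm, and use

$$\|T(w)-v\|^2\ge\|N\|^2+2\langle N,\bar T-v\rangle.\qquad■$$

**Lemma 8.** Stop a method after any batch of products. Let $\mathcal F$ be generated by its seed and observations, and let $K,\tilde K$ be the explored subspaces. Let $h$ be an iterate of (3) with an independent start, and put

$$y=O^\top p(h),\qquad a=\operatorname{dist}(h,K)^2,\qquad b=\operatorname{dist}(y,\tilde K)^2.$$

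Then

$$y\approx\Pi_{\tilde K}y+\sum_{j\in\tilde J}\beta_j\tilde G_j,\qquad|\beta|^2\approx b,\tag{11}$$

where the $\tilde G_j$ are independent of $\mathcal F$. For every $\mathcal F$-measurable subspace $W$ of dimension $o(n)$,

$$\operatorname{dist}(T(h),W)^2\gtrsim V_T(a),\qquad T\in\{p,\eta\},\tag{12}$$

$$\operatorname{dist}(\Phi(\Lambda)y,W)^2\gtrsim\varphi b.\tag{13}$$

**Proof.** Reveal the rest of $O$ as in (9), and apply Lemma 7 conditionally on $\mathcal F$. Its estimates depend on the subspaces only through their dimensions. We prove the assertions by induction along the run, together with

$$h\approx m+\sum_j\alpha_jG_j,\qquad m=\Pi_Kh.\tag{14}$$

The start satisfies (14), since its projection onto $K$ is negligible.

Assume (14). Then $|\alpha|^2\approx a\le\|h\|^2\approx\tau^2$. Let $P_n$ be the empirical law of $(m_i,q_i)$. Lemma 4(a) describes the same random vector $h$, regardless of the order in which $O$ is revealed. Combining it with Lemma 7(a) for bounded Lipschitz test functions gives

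$$P_n*\big(N(0,|\alpha|^2)\otimes\delta_0\big)\longrightarrow N(0,\tau^2)\otimes\pi$$

weakly, in probability.

Any subsequence has a further subsequence on which these limits hold almost surely. For such an outcome, pass to a subsequence on which $|\alpha|^2\to a_\infty\le\tau^2$. Dividing characteristic functions shows that

$$P_n\longrightarrow N(0,\tau^2-a_\infty)\otimes\pi.$$

Thus the explored part $m$ is asymptotically Gaussian, whatever the queries were.

The functions $\mathbb E[Zp(m+\sqrt aZ,q)]$ and $\operatorname{Var}T(m+\sqrt aZ,q)$ are bounded and continuous in $(m,q)$. They are also continuous in $a$, uniformly in $(m,q)$. Their integrals against $P_n$ therefore converge, respectively, to

$$\sqrt{a_\infty}\,\mathbb E[Hp(H)]/\tau^2=0\qquad\text{and}\qquad V_T(a_\infty).$$

Lemma 7(c) now gives (12), and Lemma 7(b) gives $\langle G_j,p(h)\rangle\approx0$. Substituting the latter into (9) proves (11).

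Next apply Lemma 7 to (11), with $T_i(w)=\Phi(\lambda_i)w$. Part (c) gives (13). Since $\int\Phi\,d\nu=0$, part (b) gives $\langle\tilde G_j,\Phi(\Lambda)y\rangle\approx0$. By (9), the next iterate $O\Phi(\Lambda)y$ satisfies (14). ■

**Proof of Theorem 6.** Let $K_i,\tilde K_i$ be the explored subspaces after round $i$. Let $K_i'$ be $K_{i-1}$ enlarged by the vectors submitted to $O^\top$ in round $i$. Put $a_i^s=\operatorname{dist}(h^s,K_i)^2$, so that $a_0^s\approx\Delta_0$.

The subspace $K_i'$ is determined at the end of round $i-1$. Hence (12) gives

$$b_i^s:=\operatorname{dist}(p(h^s),K_i')^2\gtrsim V_p(a_{i-1}^s).\tag{15}$$

The subspace $\tilde K_i$ is determined in the middle of round $i$. Hence (13) gives

$$a_i^{s+1}=\operatorname{dist}\big(\Phi(\Lambda)O^\top p(h^s),\tilde K_i\big)^2\gtrsim\varphi b_i^s.$$

Since $V_p$ is continuous and nondecreasing, induction yields $a_k^s\gtrsim\Delta_k$ for every $s\ge k$.

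Apply (12) at the end of round $k$, with $T=\eta$ and $W=\operatorname{span}\{\hat x\}$. This gives $\|\hat x-z^s\|^2\gtrsim e_k$. Letting $s$ grow and using (10) completes the proof. ■

**Corollary 9.** Let $r>0$. If some method reaches limiting squared error $t$ in $k$ rounds, then the ADMM of Theorem 3 reaches it within

$$k+\left\lceil\frac{\log2}{\log(r^{-2})}\right\rceil$$

iterations. The excess does not depend on $t$.

**Proof.** Theorem 6 gives $t\ge e_k$, and Theorem 3 gives $2e_{k+j}\le2r^{2j}e_k$. ■

## 5. OPTIMAL CONVERGENCE RATE FOR GRADIENT METHODS

A *gradient method* is a method whose rounds each consist of $o(n)$ products with $Q$. It may still process the results arbitrarily.

In this section, $\nu$ has infinite support and $\chi>0$. Let $P_j$ be the orthonormal polynomials of $\nu$, and expand $\Phi=\sum_{j\ge1}c_jP_j$, so that $\sum_jc_j^2=\varphi$. Define

$$t_k^2=\frac{\tau^2}{\varphi}\sum_{j>k}c_j^2,\qquad\hat\Delta_k=t_k^2+\sum_{j=1}^kc_j^2V_p(\hat\Delta_{k-j}),\qquad\hat e_k=V_\eta(\hat\Delta_k).$$

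**Theorem 10.** Every $k$-round gradient method satisfies $\|\hat x-x^\star\|^2\gtrsim\hat e_k$. This bound is approached arbitrarily closely by gradient methods whose number of products is independent of $n$. Moreover,

$$\lim_{k\to\infty}\hat e_k^{1/(2k)}=\hat r:=\inf\Big\{s>0:\ \chi\sum_{j\ge1}c_j^2s^{-2j}\le1\Big\},\qquad r<\hat r<1.$$

**Proof.** *Lower bound.* Simulate each product $Qv$ by the queries $O^\top v$ and $O(\Lambda O^\top v)$. Keep the notation of the preceding proof, and let $U_i=O^\top K_i'$.

By adding queries, we may assume that each first batch reveals exactly $B_n$ new directions. Generate them by Gram–Schmidt from a new $n\times B_n$ Gaussian matrix $\Gamma_i$. Including $\Gamma_i$ among the observations does not change the conditional law of $O$. Then

$$U_i=\tilde K_{i-1}+\operatorname{range}\Gamma_i,\qquad\tilde K_i\subset U_i+\Lambda U_i,$$

and by induction

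$$\tilde K_k\subset\sum_{i=1}^k\ \sum_{j=0}^{k-i+1}P_j(\Lambda)\operatorname{range}\Gamma_i.\tag{16}$$

Fix $s$. Put $y=O^\top p(h^s)$, $b_i=b_i^s$ and $b_0=\tau^2/\varphi$. In the middle of round $i$, the subspace $\tilde K_i$ is already determined. Thus (11) gives $\Pi_{\tilde K_i}y\approx\Pi_{U_i}y$.

The matrix $\Pi_{\tilde K_{i-1}}\Gamma_i$ has operator norm $o(\sqrt n)$ in probability. Hence the component of $y$ in $U_i\ominus\tilde K_{i-1}$ is asymptotically of the form $\Gamma_i\beta_i$. Applying (11) once more after round $k$, we obtain

$$y\approx\sum_{i=1}^{k+1}\Gamma_i\beta_i,\qquad|\beta_i|^2\approx b_{i-1}-b_i\ \ (i\le k),\qquad|\beta_{k+1}|^2\approx b_k,$$

where $\Gamma_{k+1}$ collects the last vectors $\tilde G_j$.

The Gaussian matrix $\Gamma=[\Gamma_1,\dots,\Gamma_{k+1}]$ has $o(n)$ columns. Bernstein's inequality and a net show that

$$n^{-1}\Gamma^\top\psi(\Lambda)\Gamma-\Big(\int\psi\,d\nu\Big)I\longrightarrow0$$

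in operator norm, in probability, for every continuous $\psi$. Apply this to the pairwise products of $\Phi,P_0,\dots,P_k$. The blocks $P_j(\Lambda)\Gamma_i$ are then asymptotically orthonormal, and projecting onto the space in (16) gives

$$a_k^{s+1}\gtrsim\sum_{i=1}^{k+1}|\beta_i|^2\sum_{j>k-i+1}c_j^2\approx t_k^2+\sum_{j=1}^kc_j^2b_{k-j+1}.$$

With (15), induction yields $a_k^s\gtrsim\hat\Delta_k$ for $s\ge k$. The proof ends as for Theorem 6.

*Attainment.* We use an iteration with memory, in the spirit of Liu et al. (2022):

$$\hat h^k=\sum_{j=1}^kc_jP_j(Q)\,p(\hat h^{k-j})+t_kG^{(k)},$$

where the $G^{(k)}$ are independent standard Gaussian vectors. Round $k$ needs only the $k$ new products $Q^jp(\hat h^{k-j})$, $1\le j\le k$.

The $P_j$ with $j\ge1$ are centered and orthonormal, and $t_k$ restores the variance to $\tau^2$. The induction of Lemma 4 therefore applies jointly to these iterates and those of (3), with the $G^{(k)}$ treated like starts. For $s>k$ it gives

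$$\tfrac12\|\hat h^k-h^s\|^2\approx t_k^2+\sum_{j=1}^kc_j^2\cdot\tfrac12\|p(\hat h^{k-j})-p(h^{s-1})\|^2\approx\hat\Delta_k.$$

The same recursion holds for two independent copies of $\hat h^k$. As in Theorem 3, the mean of $\eta(\hat h^k)$ over $B$ copies has limiting squared error $(1+1/B)\hat e_k$.

*Rate.* Let $\Psi(s)=\chi\sum_jc_j^2s^{-2j}$. Since $\Phi$ is analytic near $[\ell,L]$, the $c_j$ decay geometrically. Together with $\Psi(1)=r^2<1$, this gives $\hat r<1$. Since $\Phi$ is not affine on the support of $\nu$, we have $\Psi(r)>1$, and so $\hat r>r$.

For $\hat r<s<1$, we have $\Psi(s)<1$ and $t_k^2\le Cs^{2k}$. Using $V_p(a)\le\chi a$, induction gives $\hat\Delta_k\le Cs^{2k}/(1-\Psi(s))$.

For $s<\hat r$, choose $N$ and $\chi'<\chi$ with $\chi'\sum_{j\le N}c_j^2s^{-2j}\ge1$. The $\hat\Delta_k$ tend to zero, and they are positive because strict monotonicity of $\Phi$ gives $c_1\ne0$. Thus

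$$\hat\Delta_k\ge\chi'\sum_{j\le N}c_j^2\hat\Delta_{k-j}$$

for large $k$, which implies $\hat\Delta_k\ge cs^{2k}$. Finally, $\hat e_k/\hat\Delta_k$ tends to a positive constant. ■

## 6. EXAMPLES

### 6.1 $\ell_2$-regularized quadratic programming

For $g(z)=\delta z^2/2$ we have $\varepsilon=\sigma/(\sigma+\delta)$. Hence $\rho=\delta$ and $r=0$. This is the step-size at which the convergence factor is independent of $Q$ in Corollary 2 of Ghadimi et al. (2012). The rule (4)–(5) extends that choice to nonquadratic regularizers.

### 6.2 Nonnegative quadratic programming

Let $g$ be the indicator function of $[0,\infty)$, and let $\pi\ne\delta_0$ be symmetric. Then $\varepsilon=\mathbb P(H>q)=1/2$, so $\sigma=\rho$. The ordinary over-relaxed ADMM is therefore optimal among all methods, with

$$\int\frac{\rho-\lambda}{\rho+\lambda}\,d\nu=0,\qquad r^2=\int\Big(\frac{\rho-\lambda}{\rho+\lambda}\Big)^2d\nu.$$

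### 6.3 $\ell_1$-regularization with a Wishart Hessian

Let $Q=A^\top A$, where $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries and $n/m\to\gamma\in(0,1)$. Then $\nu$ is the Marchenko–Pastur law. Its Jacobi matrix has diagonal $1,1+\gamma,1+\gamma,\dots$ and off-diagonal entries $\sqrt\gamma$. Substitution in $(\rho+\lambda)(1+\Phi)=\rho+\sigma$ verifies

$$\sigma=1-\gamma\varepsilon,\qquad\rho=\frac{(1-\varepsilon)(1-\gamma\varepsilon)}{\varepsilon},\qquad c_j=(-\varepsilon\sqrt\gamma)^j.$$

With $\chi=(1-\varepsilon)/\varepsilon$, we obtain the following factors.

| Method | Convergence factor |
|---|---|
| Worst-case bound for tuned relaxed ADMM (Giselsson & Boyd 2017) | $\sqrt\gamma$ |
| Best gradient method | $\sqrt{\gamma\varepsilon}$ |
| ADMM (2), and best $k$-round method | $\sqrt{\gamma\varepsilon(1-\varepsilon)/(1-\gamma\varepsilon^2)}$ |

The last factor is below $1/\sqrt2$ for all $\gamma$ and $\delta$, although the condition number diverges as $\gamma\to1$. By Corollary 9, ADMM is then at most one iteration behind any method, at every accuracy.

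For standard Gaussian $q$, we have $\varepsilon\to1$ as $\delta\to0$. The factor of the best gradient method can therefore be arbitrarily close to one.

## 7. CONCLUSIONS AND FUTURE WORK

We determined the exact limiting complexity of randomly rotated quadratic programs with separable regularizers, both with and without linear solves. With explicit step-sizes, symmetric ADMM is within a factor two of the least possible squared error at every iteration.

The lower bound covers every scalar step-size policy for unrelaxed ADMM, but we do not identify the best constant step-size for that particular iteration. The dimension tends to infinity first, and we make no claim for $k\to\infty$ at fixed $n$. Per-coordinate step-sizes (Zaupa & Johansson 2026) require solves that are not functions of $Q$ and fall outside the model. Regression with a planted signal, where $q$ depends on $Q$, is a natural next case.

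## REFERENCES

Bolthausen, E. (2014), 'An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model', *Comm. Math. Phys.* **325**, 333–366.

Boyd, S., Parikh, N., Chu, E., Peleato, B. & Eckstein, J. (2011), 'Distributed optimization and statistical learning via the alternating direction method of multipliers', *Found. Trends Mach. Learn.* **3**, 1–122.

Braverman, M., Hazan, E., Simchowitz, M. & Woodworth, B. (2020), The gradient complexity of linear regression, *in* 'Conference on Learning Theory'.

Celentano, M., Montanari, A. & Wu, Y. (2020), The estimation error of general first order methods, *in* 'Conference on Learning Theory'.

Dudeja, R., Liu, S. & Ma, J. (2024), 'Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise', arXiv preprint.

Fletcher, A., Sahraee-Ardakan, M., Rangan, S. & Schniter, P. (2016), Expectation consistent approximate inference: generalizations and convergence, *in* 'IEEE International Symposium on Information Theory'.

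Gerbelot, C., Abbara, A. & Krzakala, F. (2020), Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices, *in* 'Conference on Learning Theory'.

Ghadimi, E., Teixeira, A., Shames, I. & Johansson, M. (2012),On the optimal step-size selection for the alternating direction method of multipliers, *in* 'IFAC Workshop on Distributed Estimation and Control in Networked Systems'.

Ghadimi, E., Teixeira, A., Shames, I. & Johansson, M. (2015), 'Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems', *IEEE Trans. Automat. Control* **60**, 644–658.

Giselsson, P. & Boyd, S. (2017), 'Linear convergence and metric selection for Douglas–Rachford splitting and ADMM', *IEEE Trans. Automat. Control* **62**, 532–544.

Hayakawa, R. (2020), 'Asymptotic performance prediction for ADMM-based compressed sensing', arXiv:2009.08545.

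Li, Y. & Sur, P. (2023), 'Spectrum-aware debiasing: a modern inference framework with applications to principal components regression', arXiv preprint.

Liang, J., Fadili, J. & Peyré, G. (2017), 'Local convergence properties of Douglas–Rachford and alternating direction method of multipliers', *J. Optim. Theory Appl.* **172**, 874–913.

Liu, L., Huang, S. & Kurkoski, B. M. (2022), 'Memory AMP', *IEEE Trans. Inform. Theory* **68**.

Ma, J. & Ping, L. (2017), 'Orthogonal AMP', *IEEE Access* **5**, 2020–2033.

Nishihara, R., Lessard, L., Recht, B., Packard, A. & Jordan, M. I. (2015), A general analysis of the convergence of ADMM, *in* 'International Conference on Machine Learning'.

Pedregosa, F. & Scieur, D. (2020), Acceleration through spectral density estimation, *in* 'International Conference on Machine Learning'.

Rangan, S., Schniter, P. & Fletcher, A. K. (2019), 'Vector approximate message passing', *IEEE Trans. Inform. Theory* **65**, 6664–6684.

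Takahashi, T. & Kabashima, Y. (2022), 'Macroscopic analysis of vector approximate message passing in a model-mismatched setting', *IEEE Trans. Inform. Theory* **68**.

Takeuchi, K. (2020), 'Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements', *IEEE Trans. Inform. Theory* **66**, 368–386.

Zaupa, A. & Johansson, M. (2026), 'Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation', arXiv:2612.18827.
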